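# Principal minors, unique solvability, and interior point systems on Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be a linear transformation on a Euclidean Jordan algebra $V$. By a flag minor of $M$ we mean the determinant of the compression of $M$ to the positive spectral subspace of an invertible operator $x\mapsto h\circ x$. We show that the symmetric cone linear complementarity problem LCP$(M,q)$ has a unique solution for every $q$, depending Lipschitz continuously on $q$, if and only if all flag minors of $M$ are positive. On $\mathbb R^n$, this is the $\mathbf P$-matrix theorem of Samelson, Thrall, and Wesler. A local version extends Robinson's Schur complement criterion for strong regularity to every symmetric cone. We also characterize unique solvability for all $q$, without the Lipschitz requirement, by a spectral condition, and show that it is preserved under transposition. For such $M$, every interior point system whose weight is a positive multiple of the unit element has a unique solution. For other weights, uniqueness can fail even when all flag minors are positive.

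**Keywords** Linear complementarity problem · Euclidean Jordan algebra · Principal minor · GUS-property · Strong regularity · Interior point system

**Mathematics Subject Classification** 90C33 · 90C31 · 17C20

## 1 Introduction

Let $(V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with unit element $e$ and symmetric cone $V_+$. For a linear transformation $M$ on $V$ and $q\in V$, the *linear complementarity problem* LCP$(M,q)$ asks for $x$ and $y$ with
$$x\ge 0,\quad y\ge 0,\quad x\circ y=0,\quad y=Mx+q.$$
For a weight $w>0$, the *interior point system* IPS$(M,w,q)$ is
$$x>0,\quad y>0,\quad x\circ y=w,\quad y=Mx+q.$$

On $\mathbb R^n$, Kojima et al. [13] showed that the latter has at most one solution when the principal minors of $M$ are nonnegative, and they gave conditions for existence. Gowda [8] proved an existence result on a general $V$. He replaced the condition on minors by copositivity and gave up uniqueness. Here we ask what takes the place of the principal minors on a general $V$, and how much uniqueness can be recovered. The model is the following classical result.

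**Theorem 1** ([20]; see also [5]) *For a real square matrix $M$, the following are equivalent on $\mathbb R^n$:*

(i) *LCP$(M,q)$ has a unique solution for every $q$.*

(ii) *All principal minors of $M$ are positive.*

(iii) *If $x_i(Mx)_i\le 0$ for all $i$, then $x=0$.*

*In this case, the solution is a Lipschitz function of $q$, and $M^T$ has the same properties.*

On a general $V$, property (i) is called the *GUS-property*. When the solution is also Lipschitz in $q$, one speaks of the *Lipschitzian GUS-property*. Gowda and Song [9] and Gowda, Sznajder, and Tao [11] found that the direct translations of the statements in Theorem 1 are not equivalent. They characterized GUS by an analog of (iii) together with a cross commutativity condition on the solution sets of all the problems LCP$(M,q)$. In [11], principal minors are defined by means of Peirce subalgebras. Their positivity is necessary for the Lipschitzian GUS-property, but it is not sufficient.

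Further results include a sufficient condition for GUS in terms of cone automorphisms [10], results for special transformations on symmetric matrices [1], and a characterization of GUS for a single Lorentz cone [22]. The local form of the Lipschitzian GUS-property is Robinson's strong regularity [19]. Over the semidefinite cone, it has been described through limiting Jacobians together with a topological index [18], through second order conditions for optimization problems [21], and through the Aubin property [17].

We show that the minors in [11] form only a part of the family that is needed. Let $L_hx:=h\circ x$, and call $h$ *admissible* if $L_h$ is invertible. In this case, let $E_h$ be the sum of the eigenspaces of $L_h$ with positive eigenvalues, and let $\Pi_h$ be the orthogonal projection onto $E_h$. We call $\Pi_h$ a *flag projection* and
$$\det\big(\Pi_hM|_{E_h}\big)$$
a *flag minor* of $M$. The minor is $1$ if $E_h=\{0\}$.

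On $\mathbb R^n$, these are the usual principal minors. On the space $\mathcal S^n$ of real symmetric matrices, $E_h$ is a staircase pattern in an orthonormal eigenbasis of $h$:
$$E_h=\{X: X_{ij}=0\text{ whenever }h_i+h_j<0\}.$$

Our main result, Theorem 2, states: *On every Euclidean Jordan algebra, $M$ has the Lipschitzian GUS-property if and only if all its flag minors are positive.* Neither symmetry nor monotonicity of $M$ is assumed. Gowda's existence theorem enters the proof in the case of rank two.

Section 2 describes the differences of complementary pairs. Section 3 contains the main result and the criterion for strong regularity. In Section 4, we characterize the GUS-property and show that it passes to the transpose. Section 5 treats interior point systems and ends with examples.

## 2 Preliminaries

We refer to [6] for standard facts. Throughout, $V$ has rank $n$ and carries the trace inner product. Any other associative inner product gives the same complementarity problems and the same flag minors. We write $z=z^+-z^-$ for the decomposition into positive and negative parts, $P(a):=2L_a^2-L_{a^2}$, and $V(c,\lambda)$ for the $\lambda$-eigenspace of $L_c$ when $c$ is an idempotent.

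Orthogonal idempotents $c_i$ with sum $e$ give a Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, and $x_{ij}$ denotes the component of $x$ in $V_{ij}=V_{ji}$. If $a=\sum a_ic_i$, then $L_a$ and $P(a)$ act on $V_{ij}$ as the scalars $(a_i+a_j)/2$ and $a_ia_j$. We also recall that $\det(P(a)x)=(\det a)^2\det x$.

The *box operator* is
$$u\square v:=L_{u\circ v}+L_uL_v-L_vL_u.$$
It satisfies $(u\square v)^T=v\square u$, $(u\square v)v=u\circ v^2$, and
$$[a\square b,\,c\square d]=\big((a\square b)c\big)\square d-c\square\big((b\square a)d\big).\tag{1}$$
On $\mathcal S^n$, $(X\square Y)Z=\frac12(XYZ+ZYX)$. Hence $X\square Y$ has only real nonpositive eigenvalues, or is diagonalizable, exactly when the matrix $XY$ has the same property.

### 2.1 Cone automorphisms and the normal map

Let $G$ be the identity component of the group of linear automorphisms of $V_+$. It is closed under transposition, and it contains $P(a)$ for $a>0$ and $\exp L_h$ for $h\in V$. For $g\in G$, we have $P(gx)=gP(x)g^T$, and $(gx)^{-1}=g^{-T}x^{-1}$ when $x$ is invertible. We let $G$ act on $V\times V$ by
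$$g\cdot(u,v):=(gu,g^{-T}v).$$
This action preserves $\langle u,v\rangle$ and replaces $u\square v$ by $g(u\square v)g^{-1}$. It sends the graph $\operatorname{gr}M$ to the graph of $g^{-T}Mg^{-1}$. It also preserves
$$C:=\{(x,y):x\ge0,\ y\ge0,\ \langle x,y\rangle=0\}=\{(z^+,z^-):z\in V\}.$$

The solutions of LCP$(M,q)$ are the pairs $(z^+,z^-)$ with $\Phi(z)=-q$, where
$$\Phi(z):=Mz^+-z^-$$
is the *normal map*. If $\Phi$ is injective, then invariance of domain and positive homogeneity make it a homeomorphism of $V$. Consequently,
$$M\text{ is GUS}\iff \operatorname{gr}M\cap(C-C)=\{0\}.\tag{2}$$
The Lipschitzian GUS-property means that $\|(u,v)\|$ is at most a constant times $\|Mu-v\|$ on the cone $C-C$. By normalization,
$$M\text{ is Lipschitzian GUS}\iff \operatorname{gr}M\cap\overline{C-C}=\{0\}.\tag{3}$$

### 2.2 Limits of scalings

Let $\mathcal T=\mathcal T(V)$ be the closure of the set of operators $(I+P(z))^{-1}$, $z>0$. It is compact and connected. Taking $z=\exp(-th)$ with $t\to\infty$ shows that it contains every flag projection, including $0$ and $I$.

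The set of Jordan frames is compact. So every $\Theta\in\mathcal T$ acts on the Peirce spaces $V_{ij}$ of some Jordan frame $c_1,\dots,c_n$ as scalars
$$\theta_{ij}=\lim_{k\to\infty}\frac1{1+z_i^{(k)}z_j^{(k)}},\qquad 0<z_1^{(k)}\le\dots\le z_n^{(k)}.\tag{4}$$

For an operator $\Theta$, define
$$T_\Theta:=\{(u,v):(I-\Theta)u+\Theta v=0\}=\{(\Theta\xi,\Theta\xi-\xi):\xi\in V\},$$
$$D_M(\Theta):=\det(M\Theta+I-\Theta).$$
The numbers $D_M(\Pi_h)$ are the flag minors of $M$, and
$$D_M(\Theta)\ne0\iff \operatorname{gr}M\cap T_\Theta=\{0\}.\tag{5}$$

Finally, put
$$\Omega_0:=\{(u,-P(z)u):u\in V,\ z>0\}=G\cdot\{(a,-a):a\in V\},$$
$$\Omega=\Omega(V):=\overline{\Omega_0}=\bigcup_{\Theta\in\mathcal T}T_\Theta.$$
Both sets are $G$-invariant, and $\langle u,v\rangle\le0$ on them.

We will use a Schur complement formula. Let $W$ be a subspace of $V$ and $\Theta_0$ an operator on $W^\perp$. Suppose that
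$$R:=M(0\oplus\Theta_0)+I-(0\oplus\Theta_0)\tag{6}$$
is invertible, and let $M'$ be the compression of $R^{-1}M$ to $W$. For $\Theta=\Theta'\oplus\Theta_0$, the operator $R^{-1}(M\Theta+I-\Theta)$ is the identity on $W^\perp$. Since $R$ is the identity on $W$, we get
$$D_M(\Theta'\oplus\Theta_0)=\det R\cdot D_{M'}(\Theta').\tag{7}$$

**Proposition 1** *If all flag minors of $M$ are positive, then so are those of $g^TMg$ for every $g\in G$.*

*Proof* We claim that
$$\bigcup_{h\text{ admissible}}T_{\Pi_h}=\{(u,v)\in\Omega:\langle u,v\rangle=0\}.$$
The inclusion $\subseteq$ is clear. Conversely, let $(u,v)=(\Theta\xi,\Theta\xi-\xi)$ with $\Theta$ as in (4). If $\langle u,v\rangle=0$, then $\xi_{ij}=0$ whenever $0<\theta_{ij}<1$. Fix a large $k$ and choose an admissible $h=\sum h_ic_i$ with $h_i$ close to $-\log z_i^{(k)}$. Then $\Pi_h\xi=\Theta\xi$, which proves the claim.

The union is therefore $G$-invariant. By (5), no flag minor of $g^TMg$ vanishes. As $G$ is connected, all are positive. □

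### 2.3 Differences of complementary pairs

The next proof uses the minimal vector argument of Kempf and Ness [12].

**Proposition 2** *For $u,v\in V$ and $g\in G$,*
$$\sqrt2\,\operatorname{dist}\big((u,v),\Omega\big)\le\|gu+g^{-T}v\|.\tag{8}$$
*Moreover, $(u,v)\in\Omega$ if and only if all eigenvalues of $u\square v$ are real and nonpositive.*

*Proof* Since $g^Tg=P(g^Te)$, the operator $\Theta:=(I+g^Tg)^{-1}$ belongs to $\mathcal T$. Put
$$r:=(I-\Theta)u+\Theta v=\Theta g^T(gu+g^{-T}v).$$
Then $(u-r,v-r)\in T_\Theta$ and $\|\Theta g^T\|\le\frac12$. This gives (8).

On $\Omega_0$, the operator $u\square v$ is similar to some $-L_{a^2}$. Passing to limits proves the 'only if' part.

Now suppose that $u\square v$ has real nonpositive spectrum. Let $(a,b)$ have least norm in the closure of the orbit $G\cdot(u,v)$. Then $a\square b$ has the same spectrum. Differentiating the squared norm along $\exp(tL_h)$ gives $\langle h,a^2-b^2\rangle=0$ for all $h$, so $a^2=b^2$. By (1),
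$$[a\square b,b\square a]=a^3\square a-b\square b^3=L_{a^4}-L_{b^4}=0.$$
Thus $a\square b$ is normal with real spectrum, and hence symmetric. So $L_a$ and $L_b$ commute, $a$ and $b$ share a Jordan frame, and $a\circ b\le0$. Together with $a^2=b^2$, this yields $b=-a$. The right side of (8) therefore has infimum zero over $G$, and $(u,v)\in\Omega$. □

**Proposition 3** *Let $c_+,c_0,c_-$ be orthogonal idempotents, possibly zero, with sum $e$. If $(u,v)\in\Omega(V)$ and*
$$u_{--}=u_{-0}=0,\qquad v_{++}=v_{+0}=0,\tag{9}$$
*then $(u_{00},v_{00})\in\Omega(V_{00})$.*

*Proof* Act by $P(tc_++c_0+t^{-1}c_-)$ and let $t\downarrow0$. We get $(u_{00}+u_{+-},\,v_{00}+v_{+-})\in\Omega(V)$. The subalgebras $V(c_0,1)$ and $V(c_0,0)$ annihilate each other. So the box operator of this pair leaves $V_{00}$ invariant and agrees there with $u_{00}\square v_{00}$. Now apply Proposition 2 in $V$ and in $V_{00}$. □

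Let $\Delta$ be the set of pairs $(u,v)$ that share a Jordan frame and satisfy $u\circ v\le0$. The first normalization in the next proof follows [10].

**Proposition 4** *We have $C-C=G\cdot\Delta$. In particular, $\Omega_0\subseteq C-C$ and $\overline{C-C}=\Omega$.*

*Proof* A pair $(u,v)\in\Delta$ equals $(u^+,v^+)-(u^-,v^-)$. So $G\cdot\Delta\subseteq C-C$.

Conversely, let $(u,v)=(x,y)-(x',y')$ with both pairs in $C$. After acting by some $P(a)$, we may assume that $c:=x+x'$ is an idempotent. Let $e_1$ and $e_2$ be the spectral idempotents of $x$ and of $x'=c-x$ for the eigenvalue $1$, and let $e_3:=e-c$. Then
$$u-e_1+e_2\in V(c-e_1-e_2,1),\qquad y\in V(e_2+e_3,1),\qquad y'\in V(e_1+e_3,1).$$

We use the subscripts $1,\frac12,0$ for Peirce components relative to $c$. The elements $y_1\ge0$ and $y_1'\ge0$ have support idempotents $p\le e_2$ and $p'\le e_1$. Since $y\ge0$ and $\langle y,c-p\rangle=0$, we have $y\in V(p+e_3,1)$. Likewise, $y'\in V(p'+e_3,1)$. Hence
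$$v_{1/2}\in V(p+p',\tfrac12)\cap V(e_3,\tfrac12).$$
The element $v_1=y_1-y_1'$ is invertible in $V(p+p',1)$, so $L_{v_1}$ is invertible on this intersection. Choose $\zeta$ in it with $2v_1\circ\zeta=-v_{1/2}$.

The Frobenius transformation $\tau:=\exp(2\zeta\square c)\in G$ satisfies $(\tau s)_1=s_1$ and $(\tau s)_{1/2}=s_{1/2}+2\zeta\circ s_1$ for all $s$ ([6], Section VI.3). By the first identity, $\tau^T$ fixes $V(c,1)$ pointwise. Thus
$$\tau^{-T}\cdot(u,v)=(u,\ y_1-y_1'+\tilde v),\qquad \tilde v\in V(e_3,1).$$
These two elements share a Jordan frame, and their product is $-y_1-y_1'\le0$. So $(u,v)\in G\cdot\Delta$.

Finally, $\Omega_0\subseteq G\cdot\Delta\subseteq\Omega$ by Proposition 2. □

We also need one step of the singular value decomposition.

**Proposition 5** *Let $f_+,f_-$ be nonzero orthogonal idempotents and $b\in V(f_+,\frac12)\cap V(f_-,\frac12)$. There are primitive idempotents $c_\pm\le f_\pm$ such that $b$ has no component in $V(c_++c_-,\frac12)$.*

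*Proof* We may assume that $b\ne0$ and, by passing to a subalgebra, that $f_++f_-=e$. The algebra automorphism $\sigma:=P(f_+-f_-)$ sends $b$ to $-b$.

Let $p$ be a primitive idempotent in a spectral decomposition of $b$, with eigenvalue $\lambda\neq0$. Then $\sigma p$ lies under the spectral idempotent of $b$ for $-\lambda$. So $p+\sigma p$ is an idempotent of rank two, and $b$ has no component in $V(p+\sigma p,\frac12)$.

Being fixed by $\sigma$, this idempotent equals $c_++c_-$ with idempotents $c_\pm\le f_\pm$. If one of these were zero, then $\sigma p=p$, which is false. Hence both are primitive. □

## 3 The main result

**Theorem 2** *For a linear transformation $M$ on a Euclidean Jordan algebra $V$, the following are equivalent:*

(a) *$M$ has the Lipschitzian GUS-property.*

(b) *All flag minors of $M$ are positive.*

(c) *If all eigenvalues of $x\square Mx$ are real and nonpositive, then $x=0$.*

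(d) $\displaystyle\inf_{z>0}\frac{\det(M+P(z))}{\det(I+P(z))}>0.$

*Proof* By (3) and Propositions 2 and 4, each of (a) and (c) says that
$$\operatorname{gr}M\cap\Omega=\{0\}.\tag{10}$$
By (5), this means that $D_M$ has no zero on $\mathcal T$. As $\mathcal T$ is connected and $D_M(0)=1$, it means that $D_M>0$ on $\mathcal T$. By compactness, this is (d). It clearly implies (b).

It remains to show that (b) implies (10). We assume (b) and use induction on the rank $n$. For $n=1$, $D_M$ is an affine function on $\mathcal T=[0,1]$ that is positive at both ends.

For $n\ge2$, formula (7) and the induction hypothesis give the following principle.

(∗) *Let $W=V(c,1)$ with $c\ne0,e$, and let $\Theta_0$ be an operator on $W^\perp$. If $D_M(\Theta'\oplus\Theta_0)>0$ for all flag projections $\Theta'$ of $W$, then this holds for all $\Theta'\in\mathcal T(W)$.*

Indeed, $\Theta'=0$ gives $\det R>0$, and then $M'$ has positive flag minors.

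If $V=V_1\oplus V_2$ is not simple, then $\mathcal T(V)=\mathcal T(V_1)\times\mathcal T(V_2)$, and the flag projections decompose in the same way. Two applications of (∗) settle this case. From now on, $V$ is simple.

**Rank two.** Here $\dim V\ge3$. Put $Jx:=\operatorname{tr}(x)e-x$ and $j(x):=\langle x,Jx\rangle=2\det x$. The nonzero zeros of $j$ are multiples of primitive idempotents.

For a primitive idempotent $c$, the subspaces $\mathbb Rc$, $c^\perp$, and $V$ have the form $E_h$. The corresponding minors are $\langle c,Mc\rangle$, $\langle c,M^{-1}c\rangle\det M$, and $\det M$. So the quadratic forms of $M$ and $M^{-1}$ are positive on the nonzero zeros of $j$. Finsler's lemma [7] says that such a form becomes positive definite after a suitable multiple of $j$ is subtracted. Thus there are real numbers $\lambda,\lambda'$ with
$$\langle u,v\rangle>\lambda\, j(u),\qquad\langle u,v\rangle>\lambda' j(v)\qquad\text{for }0\ne(u,v)\in\operatorname{gr}M.\tag{11}$$

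On $\Omega$, we have $j(u)j(v)\ge0$ and $-\langle u,v\rangle\ge\sqrt{j(u)j(v)}$. These inequalities hold for $(a,-a)$, and they are preserved by the action of $P(z)$ and by limits. If (10) fails, they combine with (11) to give $\lambda\lambda'j(u)j(v)>j(u)j(v)\ge0$. Hence $\lambda\lambda'>1$. We show that this is impossible.

Suppose that $\lambda,\lambda'<0$. Choose $x\ne0$ such that $x$ and $y=Mx$ both have trace zero. Then (11) reads $\langle x,y\rangle>|\lambda|\,\|x\|^2$ and $\langle x,y\rangle>|\lambda'|\,\|y\|^2$. The Cauchy–Schwarz inequality gives $\lambda\lambda'<1$.

Suppose that $\lambda,\lambda'>0$. By [8], Theorem 2, IPS$(N,e,0)$ is solvable whenever $N$ is copositive and LCP$(N,0)$ has only the zero solution. This applies to the positive definite transformation $N=M-\lambda J$. So there is $x>0$ with $(M-\lambda J)x=x^{-1}=Jx/\det x$. Then $Mx=\tau Jx$ with $\tau>\lambda$. The second inequality in (11) gives $\tau>\lambda'\tau^2$, and again $\lambda\lambda'<1$.

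**Rank at least three.** Let $Z:=(\operatorname{gr}M\cap\Omega)\setminus\{0\}$. We show in four steps that $Z$ is empty. By Proposition 1, the conclusions of Steps 1 and 2 also hold for every set $g\cdot Z$, $g\in G$.

*Step 1. If $(u,v)\in Z$, then $u$ and $v$ are invertible.*

Suppose that $c\circ v=0$ for a primitive idempotent $c$, and let $W:=V(c,0)$. Proposition 3, with $c_+=c$ and $c_-=0$, shows that $(u,v)\in T_{\Theta'\oplus I}$ for some $\Theta'\in\mathcal T(W)$.

For $h$ admissible in $W$ and $t$ large, $\Pi_h\oplus I=\Pi_{h+tc}$. So (∗) gives $D_M(\Theta'\oplus I)>0$, contradicting (5). If $c\circ u=0$, we argue in the same way with $c_-=c$, $c_+=0$, and $\Pi_h\oplus0=\Pi_{h-tc}$.

*Step 2. No pair in $Z$ satisfies both (9) and $v_{+-}=-u_{+-}$ with $c_+$ and $c_-$ primitive.*

Let $W:=V_{00}$, which is nonzero because $n\ge3$. For $\theta\in[0,1]$, define $\Theta_\theta$ on $W^\perp$ to be
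$$1\text{ on }V_{++}\oplus V_{+0},\qquad\theta\text{ on }V_{+-},\qquad0\text{ on }V_{--}\oplus V_{-0}.$$
Let $h$ be admissible in $W$. Then $\Pi_h\oplus\Theta_\theta\in\mathcal T$. For $\theta=1/(1+\exp s)$, this is seen from
$$z^{(k)}=\exp\big(-k^2c_++(k^2+s)c_--kh\big),$$
and the values $\theta=0,1$ are limits of these.

We claim that every $(u',v')\in T_{\Pi_h\oplus\Theta_\theta}$ has a noninvertible member. Extend a Jordan frame of $h$ in $W$ by $c_+$ and $c_-$. Let $c\in W$ be a member of this frame whose eigenvalue in $h$ has the largest modulus.

Suppose that this eigenvalue is positive. Then $v'_{ij}=0$ whenever $c_i\in\{c_+,c\}$ and $c_j\ne c_-$. Put
$$a_t:=t(c_++c)+t^{-1}c_-+(c_0-c).$$
As $t\to\infty$, $P(a_t)v'$ stays bounded, while its determinant is $t^2\det v'$. Hence $\det v'=0$. If the eigenvalue is negative, the same argument with $c_+$ and $c_-$ interchanged gives $\det u'=0$. This proves the claim.

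By Step 1 and (5), $D_M(\Pi_h\oplus\Theta_\theta)\ne0$ for all $\theta\in[0,1]$. For $\theta=1$, this number is the flag minor associated with $h+(t+1)c_+-tc_-$ for large $t$. So it is positive for all $\theta$.

Now (∗) gives $D_M(\Theta'\oplus\Theta_{1/2})>0$ for all $\Theta'\in\mathcal T(W)$. By Proposition 3, a pair as in the statement of this step would lie in one of the spaces $T_{\Theta'\oplus\Theta_{1/2}}$. This contradicts (5).

*Step 3. $Z\subseteq\Omega_0$.*

Let $(u,v)\in Z\cap T_\Theta$, with $\Theta$ as in (4). We drop the superscript $k$. If $\theta_{1n}=1$, then $\theta_{1j}=1$ for all $j$, and so $c_1\circ v=0$. If $\theta_{1n}=0$, then similarly $c_n\circ u=0$. By Step 1, $z_1z_n$ must have a finite positive limit.

Pass to a subsequence along which $z_1$ and all ratios $z_i/z_j$ converge in $[0,\infty]$. If the limit of $z_1$ is not zero, then all $z_i$ have finite positive limits, and $(u,v)\in\Omega_0$.

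Suppose that $z_1\to0$. Then $z_n\to\infty$, and the nonempty sets
$$\alpha:=\{i:\lim z_i/z_1<\infty\},\qquad\beta:=\{j:\lim z_n/z_j<\infty\}$$
are disjoint. Put $p_i:=\lim z_i/z_1$ for $i\in\alpha$, $p_j:=\lim z_1z_j$ for $j\in\beta$, and $p_l:=1$ for the other indices. These numbers are finite and positive. From (4),
$$\begin{aligned}v_{ij}&=0&&(i\in\alpha,\ j\notin\beta),\\ u_{ij}&=0&&(i\notin\alpha,\ j\in\beta),\\ v_{ij}&=-p_ip_ju_{ij}&&(i\in\alpha,\ j\in\beta).\end{aligned}$$
After we act by $P(\sum\sqrt{p_i}\,c_i)$, the first two relations persist and the third becomes $v_{ij}=-u_{ij}$.

Apply Proposition 5 to
$$f_+=\sum_{i\in\alpha}c_i,\qquad f_-=\sum_{j\in\beta}c_j,\qquad b=\sum_{i\in\alpha,\,j\in\beta}u_{ij}.$$
For the resulting primitive idempotents $c_\pm$, the pair satisfies (9) and $v_{+-}=-u_{+-}$. This contradicts Step 2.

*Step 4. $Z$ is empty.*

By Steps 1 and 3, a pair in $Z$ can be moved by $G$ to $(a,-a)$ with $a=\sum a_ic_i$ invertible.

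Suppose that $a_i+a_j=0$ for some $i\ne j$. As $V$ is simple, there is $s\in V_{ij}$ with $s^2=c_i+c_j$. The idempotents $c_\pm:=\frac12(c_i+c_j\pm s)$ are primitive and orthogonal, and $c_i-c_j\in V_{+-}$. Hence $a\in V_{+-}\oplus V_{00}$, contradicting Step 2. Thus $L_a$ is invertible.

The derivative of $z\mapsto P(z)a$ at $e$ is $2L_a$. So the map $(z,u)\mapsto(u,-P(z)u)$ is a local diffeomorphism at $(e,a)$, and $(a,-a)$ is an interior point of $\Omega$. By $G$-invariance, $Z$ lies in the interior of $\Omega$.

It follows that $Z$ is both open and closed in the connected set $\operatorname{gr}M\setminus\{0\}$. By Step 1, it does not contain $(c,Mc)$ for a primitive idempotent $c$. Hence $Z$ is empty. □

**Remarks.** (1) The principal minors of [11] are the flag minors with $E_h=V(c,1)$, obtained from $h=c-2(e-c)$. On the three-dimensional Lorentz algebra, they are all positive for $M=\operatorname{diag}(1,-\frac12,-\frac12)$. The flag minors of this $M$ on the planes $c^\perp$ are negative.

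(2) For a single Lorentz cone, (b) says that $\det M>0$ and that $\langle c,Mc\rangle$ and $\langle c,M^{-1}c\rangle$ are positive for all primitive idempotents $c$. The nonnegativity of these two forms appears in the characterization of GUS by Yang and Yuan [22].

We now turn to the local result. Let $F:V\to V$ be continuously differentiable, and let $\bar x$ solve the complementarity problem $(x,F(x))\in C$. Put $\bar y:=F(\bar x)$ and $M:=F'(\bar x)$. The solution $\bar x$ is *strongly regular* [19] if, for $q$ near $\bar y-M\bar x$, LCP$(M,q)$ has a unique solution in a fixed neighborhood of $\bar x$, and this solution is Lipschitz in $q$.

Let $c_+$ and $c_-$ be the support idempotents of $\bar x$ and $\bar y$, let $c_0:=e-c_+-c_-$, and let $W:=V_{00}$. The operator $L_{\bar x+\bar y}$ is invertible on $W^\perp$. On that space, we put
$$\Theta_0:=L_{\bar x+\bar y}^{-1}L_{\bar x}.$$

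**Theorem 3** *The solution $\bar x$ is strongly regular if and only if the operator $R$ in (6) is invertible and the compression $M'$ of $R^{-1}M$ to the algebra $W$ has positive flag minors.*

On $\mathbb R^n$, $M'$ is the usual Schur complement, and this is Theorem 3.1 of [19]. When $W=\{0\}$, the second condition is vacuous.

*Proof* Let $K$ be the closed cone of all limits of
$$t_k^{-1}\big((x_k,y_k)-(x_k',y_k')\big),$$
where $t_k>0$ and both pairs tend to $(\bar x,\bar y)$ in $C$. By invariance of domain, strong regularity is equivalent to an estimate $\|\Phi(z)-\Phi(z')\|\ge\varepsilon\|z-z'\|$ near $\bar z:=\bar x-\bar y$, with $\varepsilon>0$. By normalization, this is equivalent to $\operatorname{gr}M\cap K=\{0\}$. We claim that
$$K=\Omega(W)+T_{\Theta_0}=\bigcup_{\Theta'\in\mathcal T(W)}T_{\Theta'\oplus\Theta_0}.\tag{12}$$

Let $(u,v)\in K$. Then $(u,v)\in\Omega$ by Proposition 4. From $(x_k-x_k')\circ y_k+x_k'\circ(y_k-y_k')=0$, we get $\bar y\circ u+\bar x\circ v=0$. So the $W^\perp$-component of $(u,v)$ lies in $T_{\Theta_0}$. In particular, (9) holds, and Proposition 3 gives the inclusion $\subseteq$ in (12).

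Conversely, fix $\xi\in V$. The quotients
$$t^{-1}\big((\bar z+t\xi)^+-\bar x,\ (\bar z+t\xi)^--\bar y\big)$$
are bounded as $t\downarrow0$. Any limit point $(u,v)$ lies in $K$ and satisfies $u-v=\xi$, $u_{00}\ge0$, and $v_{00}\ge0$. The inclusion just proved gives $\langle u_{00},v_{00}\rangle\le0$. Therefore $(u_{00},v_{00})=(\xi_{00}^+,\xi_{00}^-)$, and the $W^\perp$-component of $u$ is $\Theta_0(\xi-\xi_{00})$. In particular, the quotients converge.

Subtracting the limits for two choices of $\xi$ shows that $K\supseteq(C_W-C_W)+T_{\Theta_0}$, where $C_W$ is the set of complementary pairs in $W$. Taking closures and using Proposition 4 proves (12).

Thus $\bar x$ is strongly regular exactly when $D_M(\Theta'\oplus\Theta_0)\ne0$ for all $\Theta'\in\mathcal T(W)$. For $\Theta'=0$, this says that $R$ is invertible. The result now follows from (7) and Theorem 2. □

## 4 The GUS-property

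Following [11], we say that $M$ has the *$\mathbf P$-property* if $\operatorname{gr}M\cap\Delta=\{0\}$. The sufficient condition for GUS in [10] requires the $\mathbf P$-property of the transformations $g^TMg$ and of their principal subtransformations. Dropping the subtransformations gives an exact criterion.

**Theorem 4** *For a linear transformation $M$ on $V$, the following are equivalent:*

(a) *$M$ has the GUS-property.*

(b) *$g^TMg$ has the $\mathbf P$-property for every $g\in G$.*

(c) *If $x\square Mx$ is diagonalizable with real nonpositive eigenvalues, then $x=0$.*

(d) *$M^T$ has the GUS-property.*

*Proof* The equivalence of (a) and (b) follows from (2) and Proposition 4.

(b) ⇔ (c): We show that $G\cdot\Delta$ consists of the pairs whose box operator is diagonalizable with real nonpositive eigenvalues. One inclusion holds because $u\square v=L_{u\circ v}$ on $\Delta$.

For the other, note that $u\square v$ belongs to the Lie algebra of $G$. This algebra is reductive, its center consists of symmetric operators, and $X\mapsto-X^T$ is a Cartan involution. In a real semisimple Lie algebra, an element whose adjoint action is diagonalizable over $\mathbb R$ is conjugate, by an inner automorphism, into the $(-1)$-eigenspace of a given Cartan involution ([14], Section 2). Hence, if $u\square v$ is diagonalizable over $\mathbb R$, we can make it symmetric by acting with $G$. Then $L_u$ and $L_v$ commute, and nonpositivity of the spectrum gives $u\circ v\le0$.

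(a) ⇔ (d): It suffices to prove one direction. Suppose that $M$ has the GUS-property and $M^T$ does not. After replacing $M$ by some $g^TMg$, we have a Jordan frame and
$$u=\sum u_ic_i\ne0,\qquad v:=M^Tu=\sum v_ic_i,\qquad u_iv_i\le0\ \text{ for all }i.$$
By a further scaling in this frame, we may assume that $v_i=-u_i$ on $\gamma:=\{i:u_iv_i<0\}$. Define
$$\psi(z):=\langle u,\Phi(z)\rangle=\langle v,z^+\rangle-\langle u,z^-\rangle.$$
Let $\bar z:=\sum\zeta_ic_i$, where $\zeta_i=0$ for $i\in\gamma$, $\zeta_i=1$ if $v_i=0$, and $\zeta_i=-1$ otherwise. For small $t_i$,
$$\psi\Big(\bar z+\sum t_ic_i\Big)=\sum_{i\in\gamma}v_i|t_i|.\tag{13}$$

Let $H:=\{z:\psi(z)\ge0\}$, and let $\Lambda$ be the intersection of $H$ with a small sphere centered at $\bar z$. We compute the Euler characteristic of $\Lambda$ in two ways.

Since $H$ is closed and semialgebraic, a neighborhood of $\bar z$ in $H$ is homeomorphic to the cone over $\Lambda$ ([2], Theorem 9.3.6). The homeomorphism $\Phi$ takes $H$ onto a closed half-space, and it takes $\bar z$ to a boundary point. So all local homology groups of $H$ at $\bar z$ vanish. Thus $\Lambda$ has the homology of a point, and its Euler characteristic is $1$.

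On the other hand, a compact semialgebraic set with a continuous semialgebraic involution has the same Euler characteristic, modulo $2$, as the set of fixed points. This is the Smith–Floyd congruence ([3], Chapter III). The commuting involutions $P(e-2c_i)$ are orthogonal algebra automorphisms that fix $u$, $v$, and $\bar z$. Hence they preserve $\Lambda$. Their common fixed points in $\Lambda$ form the set
$$\Lambda':=\Lambda\cap\operatorname{span}\{c_1,\dots,c_n\}.$$
By (13), the involution $z\mapsto2\bar z-z$ preserves $\Lambda'$, and it has no fixed point there. Applying the congruence to each of these involutions in turn shows that the Euler characteristic of $\Lambda$ is even. This is a contradiction. □

**Remarks.** (3) On $\mathcal S^n$, Theorems 2 and 4 give two versions of Theorem 1(iii). The Lipschitzian GUS-property forbids every $X\ne0$ for which the matrix product $X\,M(X)$ has only real nonpositive eigenvalues. The GUS-property forbids those $X$ for which this product is also diagonalizable.

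## 5 Interior point systems

A matrix has nonnegative principal minors exactly when its sum with every positive diagonal matrix is invertible. So Item (a) below extends the uniqueness statement of Kojima et al. for the weights $\mu e$.

Item (c) covers nonmonotone transformations on simple algebras, where the Cartesian $\mathbf P_*(\kappa)$ condition used for interior point methods in [15] reduces to monotonicity. For $x>0$ and $\mu>0$, we measure proximity to the central path by
$$\rho(x,\mu):=\big\|\mu^{-1}P(x^{1/2})(Mx+q)-e\big\|.$$

**Theorem 5** *Let $M$ be a linear transformation on $V$.*

(a) *IPS$(M,\mu e,q)$ has at most one solution for all $\mu>0$ and $q\in V$ if and only if $M+P(z)$ is invertible for all $z>0$.*

(b) *If $M$ has the GUS-property, then each of these systems has exactly one solution. As $\mu\downarrow0$, it converges to the solution of LCP$(M,q)$.*

(c) *If all flag minors of $M$ are positive, then*
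$$\chi:=\sup_{g\in G}\|(I+g^TMg)^{-1}\|<\infty.$$
*Starting from $x>0$ with $\rho(x,\mu)\le1/(4\chi^2)$, the short-step method halves $\mu$ in $O(\chi^2\sqrt n)$ Newton steps and maintains this inequality.*

*Proof* (a) By scaling, we may take $\mu=1$. Given $x,x'>0$, choose $z>0$ with $P(z)x'=x^{-1}$, and let $g:=P(z^{1/2})$. Then $gx'=(gx)^{-1}$, and so
$$g\cdot\big(x-x',\,x^{-1}-x'^{-1}\big)=(a,-a),\qquad a=gx-(gx)^{-1}.$$
Conversely, every $a\in V$ has the form $s-s^{-1}$ with $s>0$. Hence the differences of the pairs $(x,x^{-1})$, $x>0$, form exactly the set $\Omega_0$. Both conditions in (a) say that $\operatorname{gr}M\cap\Omega_0=\{0\}$.

(b) The pairs $x,y>0$ with $x\circ y=\mu e$ are parametrized by $z=x-y\in V$, through $x=\frac12\big(z+\sqrt{z^2+4\mu e}\big)$. Put $\Phi_\mu(z):=Mx-y$. This map is injective by (a), (2), and the inclusion $\Omega_0\subseteq C-C$.

Since $\|x-z^+\|=\|y-z^-\|\le\sqrt{n\mu}$, the map $\Phi_\mu$ differs from the homeomorphism $\Phi$ by $O(\sqrt\mu)$, uniformly on $V$. So it is proper. It is open by invariance of domain, and hence onto. Finally, if $\Phi_\mu(z_\mu)=-q$, then $\Phi(z_\mu)\to-q$ and $z_\mu\to\Phi^{-1}(-q)$.

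(c) By (10), the unit sphere of $\operatorname{gr}M$ has a positive distance $\delta$ from $\Omega$. Let $\xi\in V$, $u=g\xi$, $v=Mu$, and
$$r:=(I+g^TMg)\xi=g^{-1}u+g^Tv.$$
By (8), $\|r\|^2\ge2\delta^2\|(u,v)\|^2$. Therefore
$$\|\xi\|^2\le\|r\|^2-2\langle u,v\rangle\le\Big(1+\frac1{2\delta^2}\Big)\|r\|^2,$$
and $\chi<\infty$. Taking $g=tI$ with $t\downarrow0$ shows that $\chi\ge1$.

The rest is the usual short-step argument. With $g=P(x^{1/2})$, the Newton step for $Mx+q=\mu x^{-1}$ is $\hat x=g(e+d)$, where
$$(I+\mu^{-1}gMg)\,d=e-\mu^{-1}g(Mx+q).$$
Thus $\|d\|\le\chi\rho(x,\mu)$ and $\mu^{-1}g(M\hat x+q)=e-d$. With $y=Mx+q$, the expression
$$\rho(x,\mu)^2=\mu^{-2}\langle P(x)y,y\rangle-2\mu^{-1}\langle x,y\rangle+n$$
is $G$-invariant in $(x,y)$. Hence, if $\|d\|<1$, then $\hat x>0$ and
$$\rho(\hat x,\mu)=\|d^2\|\le\chi^2\rho(x,\mu)^2.$$

Let $\eta:=1/(5\chi^2\sqrt n)$. If $\rho\le1/(4\chi^2)$, then dividing $\mu$ by $1+\eta$ raises $\rho$ to at most $(1+\eta)\rho+\eta\sqrt n\le1/(2\chi^2)$. One Newton step restores $\rho\le1/(4\chi^2)$. □

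**Remarks.** (4) On $\mathbb R^n$, Ma, Végh, and Vladu [16] showed that $\chi$ is finite exactly for $\mathbf P_*$-matrices, and that it is comparable to one plus the handicap. It can be exponentially large in the size of the data, so (c) is not a polynomial time bound. A starting point for any $q$ is $x=\sqrt\mu\,x_0$ with $\mu$ large, where $x_0$ solves IPS$(M,e,0)$.

Our first example shows how Theorem 2 can be applied without monotonicity.

**Example 1:** On $\mathcal S^n$, let $M(X)=AXA^T$, where $A+A^T$ is positive definite. Given an admissible $h$, choose an orthonormal basis in which $h$ is diagonal with decreasing entries. In this basis, write $A=LDU$, with $L$ and $U$ unit lower and upper triangular and $D=\operatorname{diag}(d_i)$. All $d_i$ are positive.

Congruence by $U$ or by $L^T$ preserves $E_h$ and is unipotent on it. Hence the flag minor is the product of $d_id_j$ over all $i\le j$ with $h_i+h_j>0$. So $M$ has the Lipschitzian GUS-property.

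For a $\mathbf P$-matrix on $\mathbb R^n$, uniqueness holds for every weight [4]. This fails on a general $V$, even for strictly copositive $M$.

**Example 2:** In the Lorentz algebra $\mathbb R\times\mathbb R^2$, the product is $(s,a)\circ(t,b)=(st+a^Tb,\ sb+ta)$. Let $M=\operatorname{diag}(1,Q)$, where $Q$ is the rotation taking $(-1,2\sqrt6)$ to $(-1,-2\sqrt6)$. Its angle has cosine $-23/25$. So $M$ is strictly copositive, and by the formulas for rank two its flag minors are $1$ and $1/25$. Let
$$x=y=(3,2,0),\qquad x'=(6,1,2\sqrt6),\qquad y'=(6,1,-2\sqrt6).$$
These elements lie in the interior of the cone, $y'-y=M(x'-x)$, and
$$x\circ y=x'\circ y'=(13,12,0)=:w>0.$$
Thus IPS$(M,w,y-Mx)$ has at least two solutions.

Finally, the GUS-property alone does not make $\chi$ finite.

**Example 3:** On $\mathcal S^2$, let
$$M_1(X):=KX-XK+\operatorname{diag}(0,X_{22}),\qquad K=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
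Then $\operatorname{tr}(X\,M_1(X))=X_{22}^2$, and $M_1(X)$ is invertible when $X\ne0$ and $X_{22}=0$. By Theorem 4(c), $M_1$ has the GUS-property. So does the block triangular transformation
$$M(X,t):=(M_1(X),\ t+2X_{12})\quad\text{on }\mathcal S^2\times\mathbb R.$$

Let $X=pp^T$ with $p=(1,\varepsilon)^T$ and $\varepsilon>0$, and let $c:=X/\|p\|^2$. Let $g$ be the identity on $\mathbb R$, and let $g^{-1}=P\big(\varepsilon\|p\|^{-1}c+s(e-c)\big)$ on $\mathcal S^2$. Then $\xi:=g^{-1}(X,-\varepsilon)=(\varepsilon^2c,-\varepsilon)$, while
$$(I+g^TMg)\xi\to(2\varepsilon^2c,\,0)\quad\text{as }s\to\infty.$$
Hence $\chi\ge1/(2\varepsilon)$ for every $\varepsilon>0$.

## References

1. Balaji, R., Parthasarathy, T., Sampangi Raman, D., Vetrivel, V.: On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems. Math. Oper. Res. 30 (2005) 462-471.
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998).
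3. Bredon, G.E.: Introduction to Compact Transformation Groups. Academic Press, New York (1972).
4. Chi, X., Gowda, M.S., Tao, J.: The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra. J. Global Optim. 73 (2019) 153-169.
5. Cottle, R.W., Pang, J.-S., Stone, R.: The Linear Complementarity Problem. Academic Press, Boston (1992).
6. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994).
7. Finsler, P.: Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Comment. Math. Helv. 9 (1937) 188-192.
8. Gowda, M.S.: Weighted LCPs and interior point systems for copositive linear transformations on Euclidean Jordan algebras. J. Global Optim. 74 (2019) 285-295.
9. Gowda, M.S., Song, Y.: On semidefinite linear complementarity problems. Math. Program. 88 (2000) 575-587.
10. Gowda, M.S., Sznajder, R.: Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. Math. Oper. Res. 31 (2006) 109-123.
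11. Gowda, M.S., Sznajder, R., Tao, J.: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. 393 (2004) 203-232.
12. Kempf, G., Ness, L.: The length of vectors in representation spaces. In: Algebraic Geometry, Lecture Notes in Math. 732, Springer, Berlin (1979) 233-243.
13. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin (1991).
14. Kostant, B.: On convexity, the Weyl group and the Iwasawa decomposition. Ann. Sci. École Norm. Sup. 6 (1973) 413-455.
15. Luo, Z., Xiu, N.: Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. Sci. China Ser. A 52 (2009) 1769-1784.
16. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026).
17. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. Preprint (2025).
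18. Pang, J.-S., Sun, D., Sun, J.: Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. Math. Oper. Res. 28 (2003) 39-63.
19. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. 5 (1980) 43-62.
20. Samelson, H., Thrall, R.M., Wesler, O.: A partition theorem for Euclidean $n$-space. Proc. Amer. Math. Soc. 9 (1958) 805-807.
21. Sun, D.: The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. Math. Oper. Res. 31 (2006) 761-776.
22. Yang, W.H., Yuan, X.: The GUS-property of second-order cone linear complementarity problems. Math. Program. 141 (2013) 295-317.
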